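\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amssymb, amsmath, cite}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mT}{^\mathrm{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\bf An Elementary Convergence Proof for Networks\\
with Active and Passive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yucelen's stability and convergence theorem for
active--passive networks on a connected, undirected graph with constant inputs
and at least one active agent. The dissipation rate is a difference of two
nonincreasing functions, so the proof needs no invariance principle, no
Barb\u{a}lat lemma, and no eigenvalues.
\end{abstract}

\subsection{Preliminaries}

Networks in which only some agents receive inputs, yet all agents must find
their average, are studied in \cite{Y,YP,PYCK}. This note reproves Theorem 1
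of \cite{Y}, using the following graph notation (see \cite{ME}).

Let $\cG$ be an \textit{undirected} graph with nodes $1,\ldots,n$ and edge set
$\mathcal{E}$, and write $i\sim j$ when $\{i,j\}\in\mathcal{E}$. We take $\cG$
to be \textit{connected}, meaning that any two nodes are joined by a path. Its
\textit{Laplacian} $\cL\in\IR^{n\times n}$ is the symmetric matrix defined by
$(\cL v)_i\triangleq\sum_{j:\,i\sim j}(v_i-v_j)$. Grouping terms by edges
gives
\begin{equation}
 v\mT\cL v=\sum_{\{i,j\}\in\mathcal{E}}(v_i-v_j)^2. \label{form}
\end{equation}
Hence, the kernel of $\cL$ is spanned by the vector of ones $\one_n$ and, by
symmetry, its range consists of the vectors whose entries sum to zero. The
Euclidean norm is denoted by $\|\cdot\|$.

\subsection{Problem Formulation}

Place an agent at each node of $\cG$, let $c_1,\ldots,c_m\in\IR$ be constant
exogenous inputs, and write $i\sim h$ when agent $i$ receives $c_h$. Let $k_i$
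be the number of inputs that agent $i$ receives, and let $b_i$ be their sum.

\textbf{Definition 1} \cite{Y}\textbf{.} Agent $i$ is called active when
$k_i\ge1$ and passive when $k_i=0$.

As in \cite{Y}, at least one agent is active, and one input may reach several
agents. The state $x_i(t)\in\IR$ and the integral action $\xi_i(t)\in\IR$ of
agent $i$ obey
\begin{align}
 \dot x_i&=-\sum_{i\sim j}(x_i-x_j)+\sum_{i\sim j}(\xi_i-\xi_j)
           -\sum_{i\sim h}(x_i-c_h), \label{agent1}\\
 \dot\xi_i&=-\sum_{i\sim j}(x_i-x_j). \label{agent2}
\end{align}
Stacking these quantities into vectors and setting
$K_1\triangleq\mathrm{diag}(k)$, we have
\begin{equation}
 \dot x=-(\cL+K_1)x+\cL\xi+b,\qquad \dot\xi=-\cL x. \label{compact}
\end{equation}
The goal is for every $x_i(t)$ to approach the average of the applied inputs,
\begin{equation}
 \epsilon\triangleq\frac{b_1+\cdots+b_n}{k_1+\cdots+k_n}. \label{average}
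\end{equation}

\subsection{Convergence Analysis}

By (\ref{average}), the entries of $\epsilon k-b$ sum to zero, so
$\cL\xi^*=\epsilon k-b$ for some $\xi^*\in\IR^n$. Then
$(\epsilon\one_n,\xi^*)$ is an equilibrium of (\ref{compact}), and the errors
$\delta\triangleq x-\epsilon\one_n$ and $e\triangleq\xi-\xi^*$ satisfy
\begin{equation}
 \dot\delta=-(\cL+K_1)\delta+\cL e,\qquad \dot e=-\cL\delta. \label{error}
\end{equation}
These are the error dynamics (16) and (17) of \cite{Y}. Any choice of $\xi^*$
will do; the one in \cite{Y} is the choice whose entries sum to zero.

\textbf{Theorem 1.} Let $\cG$ be connected and undirected, let the inputs in
(\ref{agent1}) and (\ref{agent2}) be constant, and let at least one agent be
active. Then, the error dynamics (\ref{error}) are Lyapunov stable, and
$\delta(t)\to0$ as $t\to\infty$ from every initial condition.

\textit{Proof.} Let $z\triangleq[\delta\mT,e\mT]\mT$ be any solution of
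(\ref{error}) and set $q\triangleq-z\mT\dot z$. The terms $\delta\mT\cL e$ and
$-e\mT\cL\delta$ in $z\mT\dot z$ cancel, so (\ref{form}) gives
\begin{equation}
 q=\sum_{\{i,j\}\in\mathcal{E}}(\delta_i-\delta_j)^2
   +\sum_{i=1}^n k_i\delta_i^2\ge0. \label{q}
\end{equation}
Since $\frac{d}{dt}\|z\|^2=-2q$, the norm of \textit{every} solution is
nonincreasing. This proves Lyapunov stability, and shows that the norm of every
solution has a finite limit.

Because (\ref{error}) is linear and homogeneous with constant coefficients,
$z-\dot z$ and $z+\dot z$ are solutions too. Therefore,
\begin{equation}
 4q=\|z-\dot z\|^2-\|z+\dot z\|^2 \label{key}
\end{equation}
has a limit. This limit is zero, for otherwise $\|z\|^2$ would eventually
become negative.

Thus, each term of (\ref{q}) tends to zero: $\delta_i\to0$ at an active agent,
and $\delta_i-\delta_j\to0$ across every edge. Every agent is joined to an
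active one by a path, so $\delta\to0$. \hfill$\square$

The same proof covers the version with gains $\alpha>0$ and $\gamma>0$ stated
in (18) and (19) of \cite{Y}, namely,
\begin{equation}
 \dot x=-\alpha(\cL+K_1)x+\cL\xi+\alpha b,\qquad \dot\xi=-\gamma\cL x.
\end{equation}
Indeed, with $e\triangleq(\xi-\alpha\xi^*)/\sqrt\gamma$, the errors satisfy
\begin{equation}
 \dot\delta=-\alpha(\cL+K_1)\delta+\sqrt\gamma\,\cL e,\qquad
 \dot e=-\sqrt\gamma\,\cL\delta,
\end{equation}
and the only change is that the two sums in (\ref{q}) are multiplied by
$\alpha$.

\subsection{Concluding Remarks}

The error variables and the Lyapunov function $\frac12\|z\|^2$ are those of
\cite{Y}, where the proof consists of the instruction to differentiate this
function. Doing so gives stability. It does not by itself give $\delta\to0$,
because the derivative $-q$ is only negative semidefinite in $z$. The usual
completion uses two further results. One is the positive definiteness of
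$\cL+K_1$, which is asserted in \cite{Y} and derived from a Rayleigh quotient
in \cite[Lemma 3]{PYCK}. The other is a limit theorem, either LaSalle's
invariance principle \cite{K} or Barb\u{a}lat's lemma or one of its variants
\cite{FW}. Related integral protocols have also been treated by locating
eigenvalues \cite{ADSJ}.

Here, identity (\ref{key}) replaces the limit theorem. No limit sets,
compactness, or uniform continuity enter, and no derivative is estimated; the
one computation (\ref{q}) is simply reused for two more solutions. No lower
bound on $\cL+K_1$ is needed either, only the familiar path argument that
underlies its positivity. Beyond basic calculus, the proof rests on the fact
that a nonnegative, nonincreasing function has a limit.

The ingredients are classical. Identity (\ref{key}) is the polarization
identity, in the form that underlies the Cayley transform of a dissipative
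operator \cite{P}. Limits of nonincreasing norms along orbits are a standard
tool for Hilbert space contractions \cite{SF}, and applying an energy identity
to the derivative of a solution is a standard device for evolution equations.
Our contribution is their combination into the proof above, which we have not
found in the literature. The argument relies on linearity and time invariance,
and we make no claim for time-varying inputs or graphs.

\end{document}
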